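\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{About Adaptive Coding Beyond Max-Stable Envelopes: A Logarithmic Cost That Disappears With Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns lossless coding of sources on a countably infinite alphabet whose first marginal is dominated by an unknown envelope. For memoryless sources and monotone heavy-tailed max-stable envelopes, the \textsc{etac}-code of Boucheron, Gassiat and Ohannessian comes within a factor $O(\ln n)$ of the minimax redundancy. We determine the cost of adaptivity when tail regularity is dropped, and the envelope is only assumed to be ultimately non-increasing and of finite entropy.

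For memoryless sources, every code loses a factor $(1-o(1))\ln n$ on some such envelope, along a subsequence of lengths $n$. The \textsc{etac}-code loses $O(\ln n)$ on each of them, so its factor has the optimal order on this collection. For stationary Markov sources of any fixed order $r\ge1$, the cost disappears. A single block code, given only the message length, attains the minimax redundancy within a factor $1+o(1)$ for all these envelopes and orders. No regular variation, polynomial moment or mixing condition is needed. The main step is a minimax lower bound with the exact constant, which rests on a rearrangement of stationary sequences into periodic ones.
\end{abstract}

\section{Introduction}

A message $x_{1:n}$ of $n$ positive integers is to be encoded without loss. It is drawn from a stationary source $\PP$, whose law on the first $n$ symbols is written $\PP_n$. Logarithms are natural and lengths are measured in nats.

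\subsection{Universal coding under an envelope}

By Kraft's inequality, a code may be identified with a probability $Q_n$ on messages. Its maximal redundancy over a class $\Lambda$, and the minimax redundancy of the class, are
\[
R^+(Q_n,\Lambda_n)=\sup_{\PP\in\Lambda}D(\PP_n,Q_n),\qquad R^+(\Lambda_n)=\inf_{Q_n}R^+(Q_n,\Lambda_n),
\]
where $D$ is the Kullback--Leibler divergence. If a random parameter $\theta$ selects a source in $\Lambda$, the average redundancy of any code is at least $I(\theta;X_{1:n})$.

On an infinite alphabet, no code is universal for all memoryless sources \cite{Kie,GPM}. Boucheron, Garivier and Gassiat \cite{BGG} therefore restricted the marginal to lie below a summable \emph{envelope}. For monotone envelopes, the order of the resulting minimax redundancy is known \cite{AJOS,BBG}. For Markov sources of order $r$ on $k$ symbols, it is $k^{r+1}\ln(n/k^{r+1})$ up to constants, once $n$ exceeds a large multiple of $k^{r+1}$ \cite{TJW,HJW}.

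\subsection{Adaptive coding and its cost}

A sequence $(Q_n)$ is \emph{adaptive} over a collection of classes if the ratio $R^+(Q_n,\Lambda_n)/R^+(\Lambda_n)$ tends to $1$ for each class $\Lambda$ in the collection. Following \cite{BGO}, it is \emph{near-adaptive} if this ratio is $O_\Lambda(\ln n)$.

For memoryless sources, adaptivity was obtained for exponential envelopes in \cite{Bon}, and for envelopes with non-decreasing hazard rate in \cite{BoBG}. Boucheron, Gassiat and Ohannessian \cite{BGO} introduced the \textsc{etac}-code and proved it near-adaptive over ultimately non-increasing Fr\'echet envelopes. They asked whether adaptation to an envelope can force a logarithmic loss. They also left open the performance of their code on light tails with decreasing hazard rate. Ben-Hamou, Boucheron and Gassiat \cite{BBG} later reached a factor $O(\ln\ln n)$ with another code, for envelopes whose counting function is regularly varying with index in $[0,1)$. All these results rely on the regularity of the tail.

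\subsection{Contributions and organization of the paper}

We consider all ultimately non-increasing envelopes of finite entropy, and prove the following.
\begin{enumerate}[(i)]
\item For memoryless sources, no code is adaptive within a factor $o(\ln n)$ over this collection (Theorem~\ref{th:cost}).
\item The \textsc{etac}-code is near-adaptive over the whole collection. On its max-stable members with discrete hazard rate bounded away from one, the factor has exact order $\ln m_n$, where $m_n$ is the threshold of \cite{BGO} (Theorem~\ref{th:etac}).
\item For Markov sources of each fixed order $r\ge1$, one block code is adaptive over the whole collection (Theorem~\ref{th:memory}).
\end{enumerate}
The third result is the principal one. It covers every ultimately non-increasing envelope for which the Markov minimax redundancy is finite, including the envelopes that witness (i).

Section~\ref{sec:env} sets up the classes, Section~\ref{sec:codes} describes the codes, and Section~\ref{sec:main} states the results. The lower bounds are in Section~\ref{sec:lower} and the analysis of the codes is in Section~\ref{sec:analysis}. Auxiliary lemmas are proved in the Appendix. The letters $c$ and $K$ denote positive constants that may change from line to line and never depend on $n$ or on the source.

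\section{Envelope Classes}\label{sec:env}

\subsection{Monotone envelopes of finite entropy}

\begin{dfn}[\textsc{envelope classes of order $r$}]
Let $\F$ be the set of ultimately non-increasing functions $f:\mathbb N_+\to(0,1]$ with $\sum_jf(j)>1$ and $\sum_jf(j)\ln j<\infty$. For $r\ge0$, the class $\Lambda^r(f)$ consists of the stationary Markov sources of order at most $r$ such that $\PP\{X_1=j\}\le f(j)$ for all $j$.
\end{dfn}

For a summable, ultimately non-increasing $f$, the condition $\sum_j f(j)\ln j<\infty$ is equivalent to $\sum_jf(j)\ln(1/f(j))<\infty$. The memoryless class is $\Lambda^0(f)$. For $r\ge1$, only the marginal is constrained, and sources need not be ergodic.

Put $\Fb(k)=\sum_{j>k}f(j)$, and extend it to a continuous decreasing function. As in \cite{BGO}, the threshold $m_n$ solves $n\Fb(m_n)=m_n$. Let $v_n=\sum_j\min(1,nf(j))$. For large $n$, the set $\{j:nf(j)\ge1\}$ is an interval $\{1,\dots,u_n\}$, so that
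\begin{equation}\label{eq:v}
v_n=u_n+n\Fb(u_n)=\min_{u\in\mathbb N}\bigl(u+n\Fb(u)\bigr),\qquad m_n\le v_n\le2m_n+1 .
\end{equation}
The next lemma restates bounds of \cite{AJOS} and \cite[Theorem 4]{BBG}.

\begin{lem}[\textsc{memoryless minimax redundancy}]\label{lem:iid}
For $f\in\F$,
\[
R^+(\Lambda^0_n(f))\asymp\sum_j\ln(1+nf(j))\asymp\sum_{i\le n}\frac{m_i}{i},
\]
and $\ln n$ is negligible with respect to these quantities.
\end{lem}

\subsection{Blocks, cells and flows}

Cut $\mathbb N_+$ into consecutive intervals $B_1,B_2,\dots$, called \emph{blocks}, of sizes $N_k=\lceil e^{\sqrt k}\rceil$. Then $N_{k+1}/N_k\to1$ and $\ln k=o(\ln N_k)$. We write $f(B_k)=\sum_{j\in B_k}f(j)$.

Fix $r\ge1$ and put $d=r+1$. A \emph{context} is a string of $r$ symbols, and a \emph{word} is a string of $d$ symbols. A \emph{cell} $\kappa=(\kappa_0,\dots,\kappa_r)$ is the set of words $B_{\kappa_0}\times\dots\times B_{\kappa_r}$. It has cardinality $|\kappa|$ and largest index $\kappa^*$. Cells $\upsilon$ of contexts are defined likewise, and $\kappa^-=(\kappa_0,\dots,\kappa_{r-1})$.

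\begin{dfn}[\textsc{flows}]
A \emph{flow} is a finite measure $T=(T_\kappa)$ on word cells whose marginal on the first $r$ indices equals its marginal on the last $r$ indices. All its one-dimensional marginals then coincide. Their common value at $k$ is the \emph{load} $T[k]$.
\end{dfn}

Let $\pi_\lambda$ be the Poisson law with mean $\lambda$. The capacity of the Poisson channel under a mean constraint is
\[
C(t)=\sup\{I(\xi;Y):\ \xi\ge0,\ \E\xi\le t,\ Y\sim\pi_\xi\text{ given }\xi\}.
\]
This function is concave and non-decreasing, and it vanishes only at $0$. It is bounded by the entropy $g(t)$ of the geometric law with mean $t$:
\begin{equation}\label{eq:g}
C(t)\le g(t)=\ln(1+t)+t\ln(1+1/t)\le\min\bigl\{1+\ln(1+t),\ t+t\ln(1+1/t)\bigr\}.
\end{equation}
Moreover $C(t)\sim t\ln(1/t)$ as $t\to0$ \cite{LSVW}, and $C(t)\sim\frac12\ln t$ as $t\to\infty$ \cite{LM}. Hence there is an absolute constant $c_0\in(0,1]$ such that, for all $t>0$ and $\eps\in(0,1)$,
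\begin{equation}\label{eq:C}
C(t)\ge c_0\max\{\ln(1+t),\,t\ln(1/t)\},\qquad C(t)\ge(1-\eps)t\ln(1/t)-K_\eps t .
\end{equation}
To a cell $\kappa$ carrying a mass $x$ we attach two quantities, both non-decreasing in $x$:
\[
\Psi_\kappa(x)=|\kappa|\,C(x/|\kappa|),\qquad
\Gamma_\kappa(x)=\min\bigl\{\Psi_\kappa(x),\ x\ln\min(N_{\kappa_0},N_{\kappa_r})\bigr\}.
\]
The first appears in the upper bound and the second in the lower bound.

\section{The Codes}\label{sec:codes}

\subsection{The \textsc{etac}-code}

We recall the code of \cite{BGO} through its ideal codelengths. After $i$ symbols, let $Y_j$ be the number of occurrences of $j$. Let $M_i$ be the least $k$ such that the $k$-th largest symbol is at most $k$, with $M_i=i$ if there is none. The next symbol $j$ costs
\[
\ln\frac{i+(M_i+1)/2}{Y_j+1/2}\quad\text{if }j\le M_i,\qquad\quad
\ln(2i+M_i+1)+\mathrm{El}(j-M_i+1)\quad\text{if }j>M_i .
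\]
In the second case, $j$ is said to be \emph{censored}. Here $\mathrm{El}(y)\le\ln y+2\ln\ln(y+3)+K$ is the length of Elias's prefix code. The first symbol and the termination cost $O(\ln n)$ in expectation. A bounded rounding cost per censored symbol would not affect our bounds.

\subsection{A code that censors contexts}

The second code uses the following laws for Poisson counts. Poissonized counts and tilted laws were used for memoryless sources in \cite{AJOS,YB}. Here an exponential moment bound will take the place of a mixing assumption.

\begin{lem}[\textsc{coding a poisson count}]\label{lem:poisson}
For each $\eps\in(0,1]$ there is $\zeta>0$ with the following property. For every $t>0$ there are a law $q_t$ on $\mathbb N$ and numbers $s_t\ge0$ and $\phi_t$ such that $\phi_t+s_tt\le(1+\eps)C(t)$ and
\[
\sum_{y}\pi_\lambda(y)\exp\Bigl(\zeta\Bigl[\ln\frac{\pi_\lambda(y)}{q_t(y)}-s_ty-\phi_t\Bigr]\Bigr)\le1\qquad\text{for all }\lambda\ge0 .
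\]
\end{lem}

Fix $1\le r<n$, $\eps\in(0,1]$ and an integer $h\ge1$. A context is \emph{censored} if its cell has more than $h$ elements. Let $Y_w$ and $Y_\kappa$ be the numbers of the $n-r$ words of the message that equal $w$ and that lie in $\kappa$. A positive integer $z$ is described with $\ln(2z^2)$ nats. The code $Q_n^{r,\eps,h}$ sends:
\begin{enumerate}[(a)]
\item the first $r$ symbols;
\item the number of cells with $Y_\kappa>0$, then the indices and the count $Y_\kappa$ of each;
\item for each such cell with $|\kappa^-|\le h$, the counts $(Y_w)_{w\in\kappa}$, each coded under $q_t$ with $t=Y_\kappa/|\kappa|$;
\item for each uncensored context, the order of its successors, coded uniformly among the orders compatible with their counts;
\item the successors of censored contexts in order of appearance, with $\ln(2k^2N_k)$ nats for a symbol of $B_k$.
\end{enumerate}
The decoder rebuilds the message from left to right, so these lengths satisfy Kraft's inequality. Finally, we mix over the parameters as in twice-universal coding \cite{Rya}. Let $Q_n^\star$ be a probability such that
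\[
Q_n^\star\ \ge\ \sum_{r=1}^{n-1}\sum_{j\ge1}\sum_{h\ge1}\frac{Q_n^{r,1/j,h}}{8r^2j^2h^2}.
\]
It depends on $n$ alone.

\section{Main Results}\label{sec:main}

\subsection{A logarithmic cost for memoryless sources}

\begin{thm}[\textsc{lower bound on the cost of adaptivity}]\label{th:cost}
For every sequence $(Q_n)$ of coding probabilities there is a non-increasing $f\in\F$ such that
\[
\limsup_{n\to\infty}\frac{R^+(Q_n,\Lambda_n^0(f))}{R^+(\Lambda_n^0(f))\,\ln n}\ge1 .
\]
\end{thm}

\begin{thm}[\textsc{the etac-code has the optimal order}]\label{th:etac}
Let $Q_n$ be the \textsc{etac}-code. For every $f\in\F$,
\[
R^+(Q_n,\Lambda^0_n(f))\le O_f(\ln n)\,R^+(\Lambda^0_n(f)).
\]
If in addition
\begin{equation}\label{eq:hazard}
\limsup_{k\to\infty}\frac{\Fb(2k)}{\Fb(k)}<1\qquad\text{and}\qquad\inf_k\frac{\Fb(k+1)}{\Fb(k)}>0,
\end{equation}
then $R^+(Q_n,\Lambda^0_n(f))\asymp R^+(\Lambda^0_n(f))\,\ln m_n$.
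\end{thm}

The first condition in \eqref{eq:hazard} holds for every max-stable envelope, because its quantile function is regularly varying. The second holds for Fr\'echet envelopes, geometric envelopes, and envelopes with decreasing hazard rate. So the factors $\ln n$ and $\ln\ln n$ proved in \cite{BGO} for the Fr\'echet and geometric cases are the true orders for that code. The theorem also gives its order on the monotone envelopes of the intermediate family left open there.

The envelope in Theorem~\ref{th:cost} is irregular. We claim no lower bound on the cost of adaptivity within the smaller collection of max-stable envelopes.

\subsection{No cost for sources with memory}

\begin{thm}[\textsc{adaptivity over all monotone envelopes}]\label{th:memory}
For every $r\ge1$ and every $f\in\F$,
\[
\lim_{n\to\infty}\frac{R^+(Q_n^\star,\Lambda_n^r(f))}{R^+(\Lambda_n^r(f))}=1 .
\]
\end{thm}

The contrast has a simple origin. A code that does not know the envelope pays about $\ln k$ to announce a visit to a remote block $B_k$. For memoryless sources, a code that knows the envelope pays only $O(1)$ in redundancy for that visit. With memory, the source can follow an unknown permutation of $B_k$, and then even the informed code pays about $\ln N_k$, which is much more than $\ln k$.

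This does not yet give the constant $1$, because blocks of very different sizes interact through contexts. The proof has three components. Proposition~\ref{prop:flow} turns any admissible flow into a minimax lower bound. Proposition~\ref{prop:code} bounds the redundancy of the code in terms of the flow of the source. The two bounds need not agree on the same flow, and Lemma~\ref{lem:rearrange} supplies a new flow that closes the gap. They are combined in Section~\ref{sec:compare}.

The entropy condition cannot be weakened. Let $f$ be summable and ultimately non-increasing, with $\sum_jf(j)>1$ and $\sum_jf(j)\ln j=\infty$. Give mass $p_k=\min_{B_k}f$ to each symbol of $B_k$ for $k_0<k\le k_1$, with $k_0$ large, and put the remaining mass on earlier symbols. Let the chain move by a uniformly drawn permutation of each of these blocks, and stay fixed elsewhere. Two symbols then carry $\sum_kN_kp_k\ln N_k$ nats about the permutations. This is unbounded as $k_1\to\infty$, since $N_{k+1}p_k\ge f(B_{k+1})$. Hence $R^+(\Lambda_n^r(f))=\infty$ for $n\ge2$ and $r\ge1$.

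Unlike the \textsc{etac}-code, $Q_n^\star$ is not online, and we make no claim about its running time.

\section{Lower Bounds on the Redundancy}\label{sec:lower}

\subsection{Hiding mass under a monotone envelope}

\begin{proof}[Proof of Theorem~\ref{th:cost}]
As in \cite{Kie,GPM}, we place mass where the code does not expect it. We must also keep the envelope monotone and its minimax redundancy small.

For large $n$, let $\ell=\lfloor\ln n\rfloor$ and $V=\lfloor n/\ell^7\rfloor$. Split $\{1,\dots,\ell^3V\}$ into $\ell^3$ groups of $V$ indices, and let $\theta$ select one index in each group. Let $I_k$ be the set of integers in $(n^k,n^{k+1}]$. The law $P_\theta$ spreads a mass $1/(n\ell)$ uniformly on each selected $I_k$, and puts the rest on the symbol $1$.

Draw the selected indices independently and uniformly. Each is revealed by the sample with probability $1-(1-1/(n\ell))^n\sim1/\ell$, whatever $\theta$ is. Therefore $I(\theta;X_{1:n})\ge(1-o(1))\ell^2\ln V$, and some $\theta$ satisfies
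\begin{equation}\label{eq:hide}
D(P_\theta^{\otimes n},Q_n)\ge(1-o(1))\,\ell^2\ln n .
\end{equation}
For this $\theta$, set
\[
f_n(j)=\sum_{k\text{ selected}}\frac{\mathbf 1\{j\le n^{k+1}\}}{n\ell\,|I_k|}.
\]
This function is non-increasing and finitely supported, and it dominates $P_\theta$ on $\{j\ge2\}$. Its total mass is $\ell^2/(n-1)$. On its support $\ln j\le(n/\ell^4+1)\ln n$, so $\sum_jf_n(j)\ln j=O(1/\ell)$.

Put $n_0=1$, and choose $n_1<n_2<\cdots$ growing so fast that
\[
\sum_jf_{n_s}(j)(1+\ln j)\le2^{-s}/n_{s-1}
\]
and that $f_{n_1},\dots,f_{n_{s-1}}$ vanish beyond $\sqrt{\ln n_s}$. Then $f=\min\{1,\mathbf 1_{\{1,2\}}+\sum_sf_{n_s}\}$ is non-increasing and belongs to $\F$. For each $n=n_s$, the source in \eqref{eq:hide} belongs to $\Lambda^0(f)$.

By \cite{BGG}, as recalled in \cite[Theorem 2]{BGO}, we have $R^+(\Lambda_n^0(f))\le n\Fb(u)+\frac{u-1}2\ln n+2$ for $u\le n$. At $n=n_s$ and $u=\lfloor\sqrt{\ln n}\rfloor$, this is at most $(1+o(1))\ell^2$. Comparing with \eqref{eq:hide} proves the theorem.
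\end{proof}

\subsection{Building a Bayes model with memory}

The goal of this subsection and the next is the following bound.

\begin{prop}[\textsc{minimax lower bound from a flow}]\label{prop:flow}
Let $f\in\F$, $r\ge1$ and $\eps\in(0,1)$. There are $k_0\ge3$ and $n_0$ such that, for $n\ge n_0$,
\[
R^+(\Lambda_n^r(f))\ge(1-\eps)\sum_\kappa\Gamma_\kappa(T_\kappa)-1
\]
for every flow $T$ with $T[k]=0$ for $k\le k_0$ and $T[k]\le nf(B_k)$ for $k>k_0$.
\end{prop}

The prior is assembled from small independent matrices. Call a random $b\times b$ matrix $W$ \emph{balanced} if its entries are non-negative, each row and each column has average $1$, and its law is invariant under permutations of the rows. In particular $\E W_{ij}=1$. Let $J(W,t)$ be the mutual information between $W$ and an array of counts that, given $W$, are independent and Poisson with means $tW_{ij}$.

\begin{lem}[\textsc{balanced matrices}]\label{lem:tile}
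For each $\delta\in(0,1)$ there is $b_0$ such that, for all $t>0$ and $\beta\ge b_0$, some balanced matrix of size $b\le\beta$ satisfies
$J(W,t)\ge(1-\delta)\,b^2\min\{C(t),t\ln\beta\}$.
\end{lem}

\begin{lem}[\textsc{thinning}]\label{lem:thin}
Let $W$ be balanced, and let $\rho\in[0,1]^b$ be random and independent of $W$. Poisson counts with means $\rho_itW_{ij}$, independent given $(W,\rho)$, carry at least $\E[b^{-1}\sum_i\rho_i]\,J(W,t)$ nats about $W$.
\end{lem}

\emph{Fitting the flow under the envelope.} Fix a small $\delta>0$. Take $k_0$ so large that the following hold.
\begin{itemize}
\item For $k\ge k_0-1$, we have $N_k\ge(1-\delta)N_{k+1}$ and $\delta^3N_k\ge\max(b_0,N_k^{1-\delta})$.
\item From $B_{k_0-1}$ onwards, $f$ is non-increasing and has mass at most $1/4$.
\item The set of earlier symbols, which we call the \emph{hub}, has $f$-mass at least $1$.
\end{itemize}
Add to $T$ a mass $nf(B_{k_0})$ on the cell $(k_0,\dots,k_0)$. Then lower every index by one and multiply all masses by $1-\delta$. Each term $\Gamma_\kappa(T_\kappa)$ keeps at least a fraction $(1-\delta)^d$ of its value. By the monotonicity of $f$, the new flow, still written $T$, satisfies
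\begin{equation}\label{eq:fit}
T[k]\le nN_k\min_{B_k}f .
\end{equation}
Its total mass is $\sigma n$ with $c\le\sigma\le1/4$, where $c$ does not depend on the flow.

\emph{The parameter.} For each cell with $T_\kappa>0$, apply Lemma~\ref{lem:tile} with
\[
t_\kappa=T_\kappa/|\kappa|,\qquad\beta_\kappa=\delta^3\min(N_{\kappa_0},N_{\kappa_r}).
\]
This gives a matrix $W_\kappa$ of size $b$. Cut $B_{\kappa_0}$ and $B_{\kappa_r}$ into groups of $b$ symbols, leaving fewer than $b$ symbols over. A \emph{tile} of $\kappa$ is the set of $b^2$ words with first symbol in a given group, last symbol in a given group, and given intermediate symbols.

The parameter is a function $\theta$ on words. On each tile of $\kappa$ it is an independent copy of $W_\kappa$, with rows indexed by the first symbol. Outside the tiles it equals $1$. Within a cell, $\theta$ thus averages to $1$ over the first symbol, and also over the last symbol.

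\emph{The source.} Runs of hub symbols alternate with \emph{excursions}. (A chain is also attached to an auxiliary state in \cite{HJW}, for a different purpose.) Hub symbols are drawn independently with probabilities proportional to $f$. After each of them, an excursion starts with probability $\alpha$.

Let $T_\upsilon$ be the marginal of $T$ on context cells. The first $r$ symbols of an excursion are uniform in a cell $\upsilon$ chosen with probability $T_\upsilon/(\sigma n)$. At each later step, the source returns to the hub with probability $\delta$. Otherwise the current context $u$ is followed by $a$, where $ua\in\kappa$, with probability
\[
\frac{T_\kappa}{T_{\kappa^-}}\cdot\frac{\theta(ua)}{N_{\kappa_r}} .
\]
The flow property and the two averaging properties of $\theta$ show that this step preserves the law of the context. Hence
\begin{equation}\label{eq:word}
\PP_\theta\{\text{the excursion has a $j$-th word, and it is }w\}=(1-\delta)^j\,\frac{t_\kappa\theta(w)}{\sigma n},\qquad w\in\kappa .
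\end{equation}

Excursions have mean length $\ell=r+(1-\delta)/\delta$. Choose $\alpha=\sigma/((1-\sigma)\ell)$, so that they fill a fraction $\sigma$ of the time. The last $r$ symbols determine the law of the next one. In the stationary version, each symbol of $B_k$ outside the hub has probability $T[k]/(nN_k)$. By \eqref{eq:fit}, the source belongs to $\Lambda^r(f)$ for every $\theta$.

\subsection{Computing the Bayes redundancy}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
Let $\Pi$ be an independent Poisson variable with mean $\nu=(1-\delta)\sigma n/\ell$. Let $Z$ consist of the first $\Pi$ excursions that start after time $1$. Given $\theta$, excursions are independent and identically distributed.

Let $\mathcal L$ record $\Pi$ and the times spent in the hub. It is independent of $\theta$, both unconditionally and given $X_{1:n}$. It determines the event $E$ that $Z$ is complete by time $n$. An excursion and a hub run have total mean length $\ell/\sigma$ and uniformly geometric tails, so $\PP(E^c)\le e^{-cn}$ for large $n$. Given $\mathcal L$, each symbol of $Z$ has a law dominated by $f/\sigma$, and so has entropy at most $K$. For large $n$, we get
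\begin{equation}\label{eq:depois}
I(\theta;Z)\le I(\theta;Z\mid\mathcal L)\le I(\theta;X_{1:n}\mid\mathcal L)+K\,\E[\mathrm{length}(Z)\mathbf 1_{E^c}]\le I(\theta;X_{1:n})+1 .
\end{equation}

Since the tiles carry independent matrices, $I(\theta;Z)$ is at least the sum of the informations that $Z$ carries about each of them. Fix a tile of $\kappa$. For every excursion of $Z$ that uses this tile, record only the \emph{first} word of the tile that it uses. Given $\theta$, the resulting counts are independent Poisson variables.

The probability of a path that avoids the tile does not involve the matrix of that tile. So the count of $ua$ has mean $\rho_ut_\kappa\theta(ua)$, where $\rho_u$ depends only on the other tiles. Summing \eqref{eq:word} over $j$ shows that
\[
\rho_u\le\omega:=\frac{\nu(1-\delta)}{\delta\sigma n}=\frac{(1-\delta)^2}{1+(r-1)\delta}\le1 .
\]
Lemma~\ref{lem:thin} therefore applies. The expected number of excursions that use the tile is $bt_\kappa\E\sum_u\rho_u$. Let $V_\kappa$ be the sum of these expected numbers over the tiles of $\kappa$. These tiles together contribute at least
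\begin{equation}\label{eq:tiles}
V_\kappa\,\frac{J(W_\kappa,t_\kappa)}{b^2t_\kappa}\ge(1-\delta)^2\,\frac{V_\kappa}{T_\kappa}\,\Gamma_\kappa(T_\kappa).
\end{equation}

It remains to bound $V_\kappa$ from below. Averaged over $\theta$, a path that uses no tile twice has the same probability as under $\theta\equiv1$. Under $\theta\equiv1$, the symbols are independent and uniform given their blocks. A given word then lies outside the tiles with probability at most $2\delta^3$. Two words at given distinct positions share a tile with probability at most $\delta^3$, because their last symbols must lie in the same group. Hence
\[
V_\kappa\ge\nu\sum_{j\ge1}(1-\delta)^j\frac{T_\kappa}{\sigma n}\bigl(1-(2+j^2)\delta^3\bigr)\ge(1-4\delta)\,\omega\,T_\kappa ,
\]
where we used $\sum_jj^2(1-\delta)^j\le2(1-\delta)/\delta^3$. Sum \eqref{eq:tiles} over $\kappa$, apply \eqref{eq:depois}, and take $\delta$ small in terms of $\eps$ and $r$.
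\end{proof}

\subsection{Rearranging a source into periodic flows}

The quantity $\Gamma_\kappa$ is limited by the smaller of the two end blocks of $\kappa$, whereas the code pays for the last block. This difference vanishes on cells with $\kappa_0=\kappa_r$, which are the cells produced by sequences of period $r$. The next lemma shows that, on the logarithmic scale, such sequences are the worst case.

Fix $\tau>0$. Give the index $k$ the weight $a(k)=\ln N_k$, and allow a blank index of weight $0$. Define
\[
\chi(\kappa)=\min\Bigl\{a(\kappa_r),\ \Bigl(\sum_{l=0}^ra(\kappa_l)-\tau\Bigr)^+\Bigr\}.
\]

\begin{lem}[\textsc{periodic rearrangement}]\label{lem:rearrange}
Let $(\xi_i)_{i\in\mathbb Z}$ be a stationary sequence of indices, possibly blank, with $\E a(\xi_0)<\infty$. There is a flow $S$, supported by cells without blanks and with $\kappa_0=\kappa_r$, such that
\[
S[k]\le\PP\{\xi_0=k\}\ \text{ for all }k,\qquad\sum_\kappa S_\kappa\chi(\kappa)\ge\E\chi(\xi_0,\dots,\xi_r).
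\]
\end{lem}

\begin{proof}
Rescale the weights so that $\tau=1$, and write $a_i=a(\xi_i)$. With $D_i=(1-\sum_{l=1}^ra_{i-l})^+$, we have
\[
\chi(\xi_{i-r},\dots,\xi_i)=a_i-\min(a_i,D_i).
\]
Define
\[
z_i=\min\Bigl\{z\ge0:\ z+\sum_{l=1}^r\max(a_{i-l},z)\ge1\Bigr\},\qquad e_i=\frac1r\sum_{l=1}^r\min(a_{i-l},z_i).
\]
Then $e_i\le z_i\le\min(D_i,1/d)$.

We first prove that
\begin{equation}\label{eq:runs}
\sum_ie_i\le\sum_i\min(a_i,D_i)
\end{equation}
for every non-negative sequence that equals $1$ outside a finite interval. Consider a maximal run $p,\dots,q$ of $j$ positions with $a_i<D_i$, together with the position $q+1$. Since $a_{q-r}+\dots+a_q<1$, these $j+1$ positions contribute to the right-hand side the amount
\[
G=(a_p+\dots+a_q)+1-(a_{q+1-r}+\dots+a_q).
\]

Suppose that $j\le r$. The $r-j$ weights $a_{q+1-r},\dots,a_{p-1}$ have sum $1-G$, and they belong to the context of each of the $j+1$ positions. So $z=G/(j+1)$ is admissible in the definition of each $z_i$, and $\sum_{i=p}^{q+1}e_i\le G$.

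Suppose that $j>r$. Then $G=1+a_p+\dots+a_{q-r}$. The sum $\sum_{i=p}^{q+1}e_i$ consists of $r(j+1)$ terms $\min(a_{i-l},z_i)/r$. The $r(j-r)$ terms that involve $a_p,\dots,a_{q-r}$ total at most $G-1$. Each of the other $rd$ terms is at most $1/(rd)$. Again the sum is at most $G$.

At every remaining position, $e_i\le D_i=\min(a_i,D_i)$. This proves \eqref{eq:runs}.

Apply \eqref{eq:runs} to a long stretch of the stationary sequence, padded with ones. All summands lie in $[0,1]$, so boundary terms are $O(r)$. Taking expectations and dividing by the length gives $\E e_0\le\E\min(a_0,D_0)$, that is,
\begin{equation}\label{eq:rearr}
\E\chi(\xi_0,\dots,\xi_r)\le\E\,\frac1r\sum_{l=1}^r(a_{-l}-z_0)^+ .
\end{equation}

We now realize the right-hand side by a flow. In $(\xi_{-r},\dots,\xi_{-1})$, keep the entries of weight greater than $z_0$, and let $s$ be their number. If $s=0$, take the zero flow. Otherwise replace each other entry by a uniformly chosen kept entry. The new $r$-tuple has total weight at least $\sum_l\max(a_{-l},z_0)\ge1-z_0$.

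Extend this tuple periodically, and put mass $s/r^2$ on each of its $r$ windows of length $d$. This is a flow. Each window has $\kappa_0=\kappa_r$ and $\chi(\kappa)\ge a(\kappa_r)-z_0$. A kept entry occurs $r/s$ times in the tuple on average, so it receives an average load $1/r$. Let $S$ be the expectation of this random flow. The load bound follows from stationarity, and the other bound from \eqref{eq:rearr}.
\end{proof}

\section{Analysis of the Codes}\label{sec:analysis}

\subsection{Redundancy of the \textsc{etac}-code}

\begin{proof}[Proof of Theorem~\ref{th:etac}]
Let the source have marginal $(p_j)$. We bound the expected excess, over $\ln(1/p_j)$, of the cost of the symbol $X_{i+1}=j$. Finitely many initial steps cost $O(1)$, so let $i$ be large. Write $M=M_i$, $u=u_i$, $v=v_i$ and $p^*=\sum_{j>M}p_j$.

\emph{The threshold.} At most $M$ of the first $i$ symbols exceed $M$. Also $M\le u+\#\{l\le i:X_l>u\}$, so $\E M\le v$. We claim that
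\begin{equation}\label{eq:escape}
\PP\{ip^*>y\}\le e^{-y/8}\qquad\text{for }y\ge2v .
\end{equation}
Let $k$ be the largest integer with $i\sum_{j>k}p_j>y$. If there is none, the event is empty. Otherwise $k<u$ by \eqref{eq:v}. If $ip^*>y$, then $M\le k$, so at most $k\le y/2$ symbols exceed $k$. Their number is binomial with mean above $y$, and Chernoff's bound gives \eqref{eq:escape}. It follows that $\E p^*\le Kv/i$ and $\E[p^*\ln^+(ip^*)]\le K(v/i)\ln v$.

\emph{Uncensored symbols.} The excess for $j\le M$ is at most $Z_j+M/i$, where $Z_j=\ln\frac{(i+1)p_j}{Y_j+1/2}$. From $\E[1/(Y_j+1)]\le1/((i+1)p_j)$, Jensen's inequality and $\ln\frac{y+1}{y+1/2}\le\frac1{y+1}$, we get $\E[p_jZ_j]\le1/i$. For $j>u$ we have $Z_j\le\ln4$. For $M<j\le u$ we have $Y_j\le M<u$, so $-p_jZ_j\le p_j\ln u+1/i$. Therefore
\[
\E\sum_{j\le M}p_jZ_j\le\frac{2u}i+\Fb(u)\ln4+\E p^*\ln u\le K\frac vi\ln v .
\]

\emph{Censored symbols.} The excess for $j>M$ is at most $\ln(ijp_j)+2\ln\ln(j+3)+K$. If $j\le u$, then $ijp_j\le u\cdot ip^*$. If $j>u$, monotonicity gives $ijp_j\le\sum_{l\le j}\min(1,if(l))\le v$.

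Altogether, the expected excess of step $i$ is at most
\begin{equation}\label{eq:step}
K\frac{v_i}{i}\ln v_i+2\sum_{j>u_i}f(j)\ln\ln(j+3).
\end{equation}
Since $\ln\ln(j+3)\le\ln n+n^{-1}\ln(j+3)$ and $v_i=O(n)$, this is $O((v_i/i)\ln n+1/n)$. Summing over $i$ and using \eqref{eq:v} and Lemma~\ref{lem:iid} proves near-adaptivity. Under the first condition in \eqref{eq:hazard}, a dyadic decomposition bounds the sum in \eqref{eq:step} by $K\Fb(u_i)\ln u_i$. The factor is then $O(\ln m_n)$.

\emph{The matching lower bound.} Take a source with $p_j=f(j)$ for all large $j$. Let $k$ be the least integer with $\Fb(k)\le m_i/(2i)$. Then $k>m_i$, and the second condition in \eqref{eq:hazard} gives $\Fb(k)\ge cm_i/i$. If $M>k$, at least $k$ symbols exceed $k$. By Markov's inequality this has probability at most $1/2$, so $\E p^*\ge cm_i/i$.

The code gives censored symbols a total probability of at most $1/(2i)$. By the log-sum inequality, the conditional excess is at least $p^*\ln(2ip^*/e)$. By convexity, its expectation is at least $c(m_i/i)\ln m_i$ for large $i$. The other steps have non-negative expected excess. It remains to check that
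\[
\sum_{i\le n}\frac{m_i}i\ln m_i\ge c\ln m_n\sum_{i\le n}\frac{m_i}i .
\]
If $m_n\le(\ln n)^4$, keep the terms with $i\ge\sqrt n$. They carry a constant fraction of $\sum m_i/i$, and $m_i\ge c\ln i$ by \eqref{eq:hazard}. Otherwise, discard the terms with $m_i\le\sqrt{m_n}$. They contribute $O(\sqrt{m_n}\ln n)=o(m_n)$ to $\sum m_i/i$, and that sum is at least $m_n$ because $m_i/i$ decreases.
\end{proof}

\subsection{Codelength when contexts are censored}

For $\PP\in\Lambda^r(f)$, put $T_\kappa=n\PP\{X_{1:d}\in\kappa\}$ and $T_\upsilon=n\PP\{X_{1:r}\in\upsilon\}$.

\begin{prop}[\textsc{redundancy without mixing}]\label{prop:code}
Let $f\in\F$ and $\PP\in\Lambda^r(f)$. With $K$ depending only on $f$, $r$ and $\eps$,
\[
D(\PP_n,Q_n^{r,\eps,h})\le(1+\eps)\sum_{|\kappa^-|\le h}\Psi_\kappa(T_\kappa)+\sum_{|\kappa^-|>h}T_\kappa\ln(2\kappa_r^2N_{\kappa_r})+K\Delta,
\]
where
\[
\Delta=\ln n+\sum_\kappa\bigl[\min(1,T_\kappa)\ln(1+\kappa^*)+\ln(1+T_\kappa)\bigr]+\sum_{|\upsilon|\le h}|\upsilon|\,g(T_\upsilon/|\upsilon|).
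\]
\end{prop}

\begin{proof}
Parts (a) and (b) of the code have expected length $O(\Delta)$, and part (e) is covered by the second sum. In the rest of the proof, $u$ ranges over uncensored contexts, and $Y_u=\sum_aY_{ua}$.

Let $Z$ be the collection of all the counts $Y_\kappa$ and $Y_u$. A non-negative integer variable with mean $t$ has entropy at most $g(t)$, and $g$ is concave. Together with the bound on part (b), this gives
\begin{equation}\label{eq:side}
H(Z)+2\,\E\sum_u\ln(1+Y_u)=O(\Delta).
\end{equation}

Put $\lambda_{ua}=Y_u\PP(a\mid u)$. The multinomial probability of the successor counts of $u$ is
\begin{equation}\label{eq:mult}
Y_u!\prod_a\frac{\PP(a\mid u)^{Y_{ua}}}{Y_{ua}!}=\frac{\prod_a\pi_{\lambda_{ua}}(Y_{ua})}{\pi_{Y_u}(Y_u)}\le(1+Y_u)^2\prod_a\pi_{\lambda_{ua}}(Y_{ua}).
\end{equation}
Summing over the cells treated in part (c), with $t=Y_\kappa/|\kappa|$, define
\[
L=\sum_\kappa\sum_{w\in\kappa}\Bigl[\ln\frac{\pi_{\lambda_w}(Y_w)}{q_t(Y_w)}-s_tY_w-\phi_t\Bigr].
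\]
By \eqref{eq:mult} and Lemma~\ref{lem:poisson}, the length of parts (c) and (d) plus $\ln\PP_n(X_{1:n})$ is at most
\[
L+2\sum_u\ln(1+Y_u)+(1+\eps)\sum_{|\kappa^-|\le h}\Psi_\kappa(Y_\kappa).
\]
By Jensen's inequality, $\E\Psi_\kappa(Y_\kappa)\le\Psi_\kappa(T_\kappa)$. It remains to bound $\E L$.

As in \cite{Bil}, generate the chain by giving each context its own independent list of independent successors. Fix a value $z$ of $Z$. It fixes the counts $Y_u=z_u$, and all the $\lambda_w$ and $t$. On $\{Z=z\}$, the counts $Y_{ua}$ are those of the first $z_u$ entries of the list of $u$. The probability that $Z=z$ and that these counts take given values is therefore at most the product over $u$ of \eqref{eq:mult}. Lemma~\ref{lem:poisson} then gives
\[
\E\bigl[\mathbf 1\{Z=z\}e^{\zeta L}\bigr]\le\prod_u(1+z_u)^2 .
\]
If $p_Z$ is the law of $Z$, it follows that $\E[e^{\zeta L}p_Z(Z)\prod_u(1+Y_u)^{-2}]\le1$. By Jensen's inequality, $\zeta\E L$ is at most the left-hand side of \eqref{eq:side}.
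\end{proof}

\subsection{Comparison with the minimax redundancy}\label{sec:compare}

\begin{proof}[Proof of Theorem~\ref{th:memory}]
Fix $f$, $r$ and $\eps\in\{1/2,1/3,\dots\}$, and take $k_0$ from Proposition~\ref{prop:flow}. Write
\[
R=R^+(\Lambda_n^r(f)),\qquad\tau=\ln R,\qquad F_k=nf(B_k).
\]
Let $\PP\in\Lambda^r(f)$, extended to all times in $\mathbb Z$. The terms $O(\cdot)$ and $o(\cdot)$ below may depend on $f$, $r$ and $\eps$, but they are uniform in $\PP$.

Coding each symbol separately shows that $R=O(n)$. Let $G_k=\Gamma_{(k,\dots,k)}(F_k)$. For fixed $k$, we have $G_k\sim\frac12N_k^d\ln n$. Proposition~\ref{prop:flow}, applied with $\eps=1/2$ to the flow carried by the diagonal cells, therefore shows that
\begin{equation}\label{eq:diag}
\ln n=o(R),\qquad\sum_kG_k\le3R\quad\text{for large }n .
\end{equation}
We use the component of $Q_n^\star$ with parameters $r$, $\eps$ and $h=\lfloor R\rfloor$. Its weight costs $O(\ln n)=o(R)$.

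\emph{Step 1: separating large blocks from small ones.} For fixed $\eta\in(0,1/(4r)]$, let
\[
\mathcal K(\eta)=\{k:N_k^d>R^{1+\eta}\},\qquad\mu(\eta)=\sum_{k\in\mathcal K(\eta)}F_k,\qquad x_k=\min\{\ln N_k,\ln(N_k^d/R)\}.
\]
For $k\in\mathcal K(\eta)$, we have $x_k\ge\eta\max(\tau,\ln N_k)$, and \eqref{eq:C} gives $G_k\ge c_0\min(F_k,R)\,x_k$. For large $n$, \eqref{eq:diag} thus forces $F_k<R$ on $\mathcal K(\eta)$, and
\[
\sum_{k\in\mathcal K(\eta)}F_kx_k\le3R/c_0 .
\]
Take $\eta_j=2^{-j}/(2r)$ for $1\le j\le j_0=\lceil6/(c_0\eps)\rceil$. Summing a geometric series for each $k$, we get
\[
\sum_{j\le j_0}\eta_j\tau\,\mu(\eta_j)\le2\sum_{k\in\mathcal K(\eta_{j_0})}F_kx_k\le6R/c_0 .
\]
One of the terms on the left is at most $\eps R$. Let $\eta$ be the corresponding $\eta_j$, and $\mu=\mu(\eta)$. Call the blocks in $\mathcal K(\eta)$ \emph{large} and the others \emph{small}. A cell is large if it involves a large block, and small otherwise. Then
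\begin{equation}\label{eq:gap}
\eta\tau\mu\le\eps R,\qquad\mu=O(R/\tau),\qquad\sum_{k\text{ large}}F_k\ln(1+k)=o(R).
\end{equation}
The last estimate holds because $\sum_{k\text{ large}}F_k\ln N_k=O(R)$ and $\ln k=o(\ln N_k)$. For small blocks,
\begin{equation}\label{eq:small}
k\le\tau^2,\qquad N_k^r\le R^{1-3/(4d)} .
\end{equation}

\emph{Step 2: negligible terms.} Let $A$ be a measure on word cells or on context cells. Assume that its total mass $\|A\|$ is $O(R/\tau)$ and that $\sum_\kappa A_\kappa\ln(1+\kappa^*)=o(R)$. Then
\begin{equation}\label{eq:N1}
\sum_\kappa A_\kappa\bigl[1+\ln(1+R/A_\kappa)\bigr]=o(R).
\end{equation}
Indeed, put $p_\kappa=\prod_l(2\kappa_l^2)^{-1}$, so that $\sum_\kappa p_\kappa\le1$. We have $\ln(1+R/A_\kappa)\le\ln(1/p_\kappa)+\ln(1+Rp_\kappa/A_\kappa)$. The first term contributes $o(R)$ by assumption. By Jensen's inequality, the second contributes at most $\|A\|\ln(1+R/\|A\|)=o(R)$. By \eqref{eq:gap} and \eqref{eq:small}, estimate \eqref{eq:N1} applies to $T$ restricted to large cells, and to any measure of mass $O(\mu)$ on small cells.

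We also have
\begin{equation}\label{eq:N2}
\sum_{k\text{ small}}(kN_k)^r\bigl[\tau+\ln(1+F_k)\bigr]=o(R).
\end{equation}
To see this, write $\ln(1+F_k)\le2\tau+\ln(1+F_k/N_k^d)$. The terms in $\tau$ total $o(R)$ by \eqref{eq:small}. By \eqref{eq:C}, the others total at most $c_0^{-1}\sum_k(k^r/N_k)G_k$. This is $o(R)$ by \eqref{eq:diag}, since $k^r/N_k\to0$ and each fixed $G_k$ is $O(\ln n)$.

These estimates give $\Delta=o(R)$. For large cells, use \eqref{eq:g}, \eqref{eq:gap} and \eqref{eq:N1}. For small cells with largest index $k$, note that each has mass at most $F_k$. There are at most $dk^r$ such word cells, and such context cells contain at most $(kN_k)^r$ contexts in all. So \eqref{eq:g} and \eqref{eq:N2} apply.

In the same way, the small word cells with largest index $k$ that contain an index at most $k_0$ hold $O((kN_k)^r)$ words in all. Summed over $k$, their contribution to $\sum_\kappa\Psi_\kappa(T_\kappa)$ is $o(R)$.

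\emph{Step 3: the main terms of the redundancy.} Let $\kappa$ be large. If $|\kappa^-|>R$, then $\chi(\kappa)=\ln N_{\kappa_r}$. If $|\kappa^-|\le R$, then $\chi(\kappa)=\ln^+(|\kappa|/R)$, and \eqref{eq:g} gives
\[
\Psi_\kappa(T_\kappa)\le T_\kappa\bigl[\chi(\kappa)+1+\ln(1+R/T_\kappa)\bigr].
\]
So the large cells contribute at most $(1+\eps)A_1+o(R)$ to the bound of Proposition~\ref{prop:code}, where
\[
A_1=\sum_{\kappa\text{ large}}T_\kappa\chi(\kappa).
\]

Small cells have $|\kappa^-|\le R$. Call a position \emph{marked} if it is within distance $r$ of a symbol from a large block. For small cells with all indices above $k_0$, put
\[
U_\kappa=n\PP\{X_{1:d}\in\kappa\text{ and none of }1,\dots,d\text{ is marked}\}.
\]
Put $U_\kappa=0$ for all other cells, and $A_2=\sum_\kappa\Psi_\kappa(U_\kappa)$.

On the small cells with all indices above $k_0$, the measure $U'=T-U$ has mass at most $2r\mu$, since one of the $2r$ neighbouring positions must hold a symbol from a large block. As $\Psi_\kappa$ is subadditive and $|\kappa|\le R^{1+\eta}$,
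\[
\Psi_\kappa(T_\kappa)\le\Psi_\kappa(U_\kappa)+U'_\kappa\bigl[\eta\tau+1+\ln(1+R/U'_\kappa)\bigr].
\]
With \eqref{eq:gap} and Step 2, Proposition~\ref{prop:code} now gives
\begin{equation}\label{eq:upper}
D(\PP_n,Q_n^\star)\le(1+\eps)(A_1+A_2+2r\eps R)+o(R).
\end{equation}

\emph{Step 4: a flow for $A_2$.} Let $\bar U$ be the average of $U$ over the $d$ cyclic shifts of the indices. It is a flow on small cells, and
\[
\bar U[k]\le n\PP\{X_0\in B_k,\ 0\text{ is unmarked}\}.
\]
By concavity, $\sum_\kappa\Psi_\kappa(\bar U_\kappa)\ge A_2$.

Let $N=\min(N_{\kappa_0},N_{\kappa_r})$, which is at least $6$ on the support of $\bar U$. By \eqref{eq:g}, $C(t)\le t\ln N$ for $t\ge6/N$. So either $\Gamma_\kappa(\bar U_\kappa)=\Psi_\kappa(\bar U_\kappa)$, or
\[
\Psi_\kappa(\bar U_\kappa)\le|\kappa|\,C(6/N)\le6(|\kappa|/N)\ln N\le6\tau R^{1-3/(4d)} .
\]
There are at most $\tau^{2d}$ small cells. Hence $\sum_{\kappa\text{ small}}\Gamma_\kappa(\bar U_\kappa)\ge A_2-o(R)$.

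\emph{Step 5: a flow for $A_1$.} Let $\xi_i$ be the block index of $X_i$ if $i$ is marked and this index exceeds $k_0$. Let $\xi_i$ be blank otherwise. Let $S$ be $n$ times the flow given by Lemma~\ref{lem:rearrange}. Then $S[k]=0$ for $k\le k_0$, and
\[
S[k]\le n\PP\{X_0\in B_k,\ 0\text{ is marked}\},\qquad\|S\|\le(2r+1)\mu=o(R).
\]
Every position of a word from a large cell is marked. Such words have mass at most $d\mu$, and blanking changes their $\chi$ by at most $d\ln N_{k_0}$. Therefore $\sum_\kappa S_\kappa\chi(\kappa)\ge A_1-o(R)$.

Small cells have $\chi\le\eta\tau$, so they account for at most $(2r+1)\eps R$ of this sum. On the support of $S$ we have $\kappa_0=\kappa_r$ and $S_\kappa\le R$, so \eqref{eq:C} gives $\Gamma_\kappa(S_\kappa)\ge S_\kappa[(1-\eps)\chi(\kappa)-K_\eps]$. Hence
\[
\sum_{\kappa\text{ large}}\Gamma_\kappa(S_\kappa)\ge(1-\eps)\bigl(A_1-(2r+1)\eps R\bigr)-o(R).
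\]

\emph{Step 6: conclusion.} The loads of $\bar U$ and $S$ come from unmarked and marked positions respectively. So $\bar U+S$ has load at most $F_k$ on each block, and no load on the first $k_0$ blocks. Apply Proposition~\ref{prop:flow} to this flow, using Step 4 on small cells and Step 5 on large ones. We obtain
\[
A_1+A_2\le(1-\eps)^{-2}R+(2r+1)\eps R+o(R).
\]
With \eqref{eq:upper}, and since all estimates are uniform in $\PP$,
\[
\limsup_{n\to\infty}\frac{R^+(Q_n^\star,\Lambda_n^r(f))}{R}\le(1+\eps)\bigl[(1-\eps)^{-2}+(4r+1)\eps\bigr].
\]
The ratio is at least $1$ by definition. Letting $\eps\to0$ completes the proof.
\end{proof}

\appendix[Proofs of Lemmas in the Main Text]

\subsection*{Proof of Lemma~\ref{lem:iid}}

Theorems 14 and 18 and Lemma 17 of \cite{AJOS} bound the worst-case redundancy, and hence $R^+$, by $\ln2+\sum_j\psi(nf(j))$. Here $\psi(x)=x$ for $x\le1$ and $\psi(x)=\ln(2+\sqrt{2x/\pi})$ for $x>1$. Since $\psi(x)\le K\ln(1+x)$, this gives the upper bound.

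For the lower bound we use a continuous version of the paired prior of \cite{BGO}. For a large $j_0$, give the pair $\{j_0+2k-1,j_0+2k\}$ the mass $p_k=f(j_0+2k)$, for each $k\ge1$. Split these masses in independent uniform proportions, and put the remaining mass on the first $j_0$ symbols.

The number $Y_k$ of draws from pair $k$ is binomial $(n,p_k)$, whatever the proportions. A number $y$ of draws carries at least $c\ln(1+y)$ nats about a uniform proportion, because this information is positive for $y\ge1$ and equivalent to $\frac12\ln y$. By the Paley--Zygmund inequality, $\E\ln(1+Y_k)\ge c\ln(1+np_k)$. Sum over $k$ and use monotonicity. The finitely many omitted terms are $O(\ln n)$, which is negligible because $f$ has infinite support.

The second equivalence follows from \eqref{eq:v} and from $\sum_{i\le n}\min(1/i,p)\asymp\ln(1+np)$, which holds uniformly in $p\in(0,1]$.\hfill$\square$

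\subsection*{Proof of Lemma~\ref{lem:poisson}}

For small $t$, take the geometric law with mean $t$, together with $s_t=\ln(1+1/t)$ and $\phi_t=\ln(1+t)$. Then $\phi_t+s_tt=g(t)\sim C(t)$. For large $t$, take $s_t=1/t$ and $q_t(y)=(y+1)^{-1/2}e^{-y/t-\phi_t}$, where $\phi_t$ is the normalizing constant. Then $\phi_t+s_tt=\frac12\ln t+O(1)\sim C(t)$. In both cases the bracket in the lemma is non-positive, since $\pi_\lambda(y)\le(y+1)^{-1/2}$. So every $\zeta$ works outside a compact range of $t$.

Now fix $t$. If the mutual information of a channel is bounded by a constant over a convex set of input laws, there is an output law from which the average divergence is bounded by the same constant over that set \cite{Kem}. So some $q^*$ satisfies $\E D(\pi_\xi,q^*)\le C(t)$ whenever $\E\xi\le t$. The supremum of $\E D(\pi_\xi,q^*)$ under $\E\xi\le t'$ is concave and non-decreasing in $t'$. A supporting line at $t$ gives $s_0\ge0$ such that
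\[
D(\pi_\lambda,q^*)\le\phi_0+s_0\lambda\quad\text{for all }\lambda\ge0,\qquad\text{where }\phi_0=C(t)-s_0t .
\]
For $\delta\le1/2$ and $Y\sim\pi_\lambda$, set
\[
q_t(y)=(1-\delta)q^*(y)+\frac{\delta}{(y+1)(y+2)},\qquad s_t=s_0+\delta,\qquad L=\ln\frac{\pi_\lambda(Y)}{q_t(Y)}-s_tY .
\]
Then $\E L\le\phi_0+2\delta$ and $L\le\ln((Y+1)(Y+2)/\delta)-\delta Y$. Thus $L$ is bounded above uniformly in $\lambda$, and it tends to $-\infty$ in probability as $\lambda\to\infty$. On bounded ranges of $\lambda$, its second moment is bounded. Hence there is $A$ such that $\E\max(L,-A)\le\phi_0+3\delta$ for all $\lambda$.

Put $\phi_t=\phi_0+4\delta$. Hoeffding's lemma for the bounded variable $\max(L,-A)$ gives $\E e^{\zeta(L-\phi_t)}\le1$ for all $\lambda$ and all small enough $\zeta$. For small $\delta$, we have $\phi_t+s_tt=C(t)+(4+t)\delta\le(1+\eps/3)C(t)$. By the concavity of $C$, the same choice serves on $[t/(1+\eps/3),t]$. Finitely many such intervals cover the compact range, and we take the least of their values of $\zeta$.\hfill$\square$

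\subsection*{Proof of Lemma~\ref{lem:tile}}

\emph{Small $t$.} Let $b=\lfloor\min(\beta,\delta/t)\rfloor$, and let $W$ be $b$ times a uniform permutation matrix. If $j$ rows have a non-zero count, the information is $\ln(b!/(b-j)!)\ge j\ln(b/e)$. The mean of $j$ is $b(1-e^{-tb})\ge(1-\delta/2)b^2t$. For $t\le t_0(\delta)$ and large $\beta$, we have $\ln(b/e)\ge(1-\delta/2)\min\{C(t)/t,\ln\beta\}$, which gives the claim.

\emph{Large $t$.} Fix $b$ with $(1-1/b)^2>1-\delta$. Let $W$ be uniform on the polytope of non-negative matrices with row and column averages $1$. This polytope is parametrized by $(b-1)^2$ of the entries. Each entry is estimated by its count divided by $t$, with mean square error at most $b/t$. The Gaussian bound on differential entropy gives $J(W,t)\ge\frac12(b-1)^2\ln t-O_b(1)$. This suffices for $t\ge t_1(\delta)$.

\emph{Intermediate $t$.} Fix $t\in[t_0,t_1]$. There is a variable $\xi$ with mean $1$, bounded away from $0$ and $\infty$, such that a Poisson count with mean $t\xi$ carries at least $(1-\delta/4)C(t)$ nats about $\xi$. To obtain it, scale a nearly optimal input up to mean $t$, which cannot decrease the information. Then truncate and renormalize it, and use the lower semicontinuity of mutual information under weak convergence.

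Let $(\xi_{ij})$ be a $b\times b$ array of independent copies of $\xi$, and write a dot for an average over an index. Put
\[
W_{ij}=\xi_{ij}-\xi_{i\cdot}-\xi_{\cdot j}+\xi_{\cdot\cdot}+1
\]
if all these numbers are non-negative, and $W\equiv1$ otherwise. This matrix is balanced. By Hoeffding's inequality, $W_{11}-\xi_{11}\to0$ in probability as $b\to\infty$. If $Y$ is the array of counts, independence and symmetry give
\[
J(W,t)=I\bigl((\xi_{ij});Y\bigr)\ge b^2I(\xi_{11};Y_{11}).
\]
By lower semicontinuity, this is at least $(1-\delta/2)b^2C(t)$ for large $b$. Since $J(W,\cdot)$ is non-decreasing and $C$ is concave, the same matrix serves on $[t,(1+\delta/2)t]$. Finitely many such intervals cover $[t_0,t_1]$. Take $b_0$ larger than all the sizes used.\hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:thin}}

The rows of $W$ have constant sums, so the pair formed by $\rho$ and the row totals of the counts is independent of $W$. Given $W$ and these totals, the counts do not depend on $\rho$. Conditioning on $\rho$ therefore leaves the information unchanged, and we may assume that $\rho$ is deterministic.

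Let $Y_i$ be the counts of row $i$ at full intensity, and let $Y_i'$ be their thinning with probability $\rho_i$. The rows of counts are independent given $W$. Hence, for any ordering of the rows,
\[
I(W;Y')=\sum_iI(W;Y_i'\mid Y'_{<i})\ge\sum_iI(W;Y'_i\mid Y_{<i})\ge\sum_i\rho_i\,I(W;Y_i\mid Y_{<i}).
\]
For the last step, view $\rho_i$ as an observation time. Equal time increments are independent and identically distributed given $W$, so the information is concave in that time and vanishes at $0$.

Now average over all orderings. By the invariance of $W$ under row permutations, the average of $I(W;Y_i\mid Y_{<i})$ is the same for every row. These averages sum to $J(W,t)$, so each equals $J(W,t)/b$.\hfill$\square$

\end{document}
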